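\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\Violation}{\mathrm{Violation}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Gradient-Variation Bound for Constrained Online Learning\\ with Pure Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

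\begin{document}
\maketitle

\begin{abstract}
In online learning with long-term constraints, mixed strategies can attain regret of order $\sqrt V$, where $V$ is the gradient variation, together with a nearly constant constraint violation. A learner that must carry out a single action in each round loses both guarantees if it samples independently, because sampling adds noise of order $\sqrt T$ over $T$ rounds. We determine when this loss can be avoided. For $d$ actions, $K$ constraints and an oblivious adversary, we give a learner whose \emph{realized} regret is $\cO(\sqrt{(V+1)\log d})$ and whose \emph{realized} violation is $\cO(\sqrt K\log 2K)$, both with exponential tails. Neither bound involves $T$, and Slater's condition is not needed. With probability one, the violation also stays below a constant depending only on $d$ and $K$ at all times. In contrast, an adaptive adversary can force regret plus violation of order $\sqrt T$ with one constraint and $V\le1$. More generally, if the adversary sees the actions with a delay of $\tau$ rounds, the minimax value of regret plus violation is of order
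\[
\sqrt{V\log d}+\sqrt{T\min\{1,K/\tau\}}
\]
up to a factor $\log 2K$. For a given matrix of quota constraints, its factorization norm takes the place of $\sqrt K$ in both the upper and the lower bound. The upper bounds come from an efficient correlated sampler, which also applies to nonconvex action sets in general normed spaces.
\end{abstract}

\section{Introduction}

A learner chooses one of $d$ actions in each of $T$ rounds. After playing $a_t$ it observes a loss vector $\ell_t$ and pays $\ell_t(a_t)$. The action also contributes $g_k(a_t)$ to each of $K$ long-term constraints. Let $\Delta$ be the probability simplex, and let
\[
\cX=\{\xb\in\Delta:\ \ip{g_k}{\xb}\le0\text{ for all }k\in[K]\}
\]
be the set of feasible mixed strategies. The learner is judged by
\begin{equation}\label{eq:def}
\Regret(T)=\sum_{t=1}^T\ell_t(a_t)-\min_{\xb\in\cX}\sum_{t=1}^T\ip{\ell_t}{\xb},
\qquad
\Violation(T,k)=\sum_{t=1}^Tg_k(a_t).
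\end{equation}
Scheduling under rate requirements and allocation under quotas have this form. Often no single action is feasible, and the constraints can be met only by sharing time among actions.

Suppose first that the learner may play a point $\xb_t\in\Delta$ and is charged $\ip{\ell_t}{\xb_t}$ and $\ip{g_k}{\xb_t}$. For this problem, and for general smooth convex problems, Qiu, Wei and Kolar \cite{QWK} gave a first-order method whose regret is governed by the \emph{gradient variation}
\[
V_\infty(T)=\sum_{t=1}^T\|\ell_t-\ell_{t-1}\|_\infty^2,\qquad \ell_0=0 .
\]
On the simplex, its regret is of order $\sqrt{V_\infty(T)+1}$ and its violation is constant, up to logarithmic factors. When the losses change slowly, both are far below $\sqrt T$.

These bounds are smaller than the noise of sampling. The usual way to carry out a mixed strategy is to draw $a_t$ from $\xb_t$ with fresh randomness. This perturbs both sums in \eqref{eq:def} by about $\sqrt T$, even if the loss never changes. One can instead track the mixed strategies deterministically, which keeps the violation bounded. But every deterministic learner can be forced to have regret of order $\sqrt{VT}$ with $V_\infty(T)\le V$: take two unconstrained actions and charge $\sqrt{V/T}$ to the one it is about to play. This leaves the following question.
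\begin{center}
\emph{Can the actions that are actually played have gradient-variation regret\\ and constant constraint violation?}
\end{center}
We show that the answer depends on how quickly the environment reacts to those actions, and we determine this dependence. Table~\ref{tab} compares the guarantees.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
Play & Method & Adversary & Regret & Violation\\\hline
Mixed & Optimistic learning with projections \cite{Chiang,RS} & adaptive & $\sqrt V$ & $0$\\
Mixed & Primal-dual mirror-prox \cite{QWK} & adaptive & $\sqrt V\log^2T$ & $\log T$\\\hline
Pure & Independent sampling & adaptive & $\sqrt T$ & $\sqrt T$\\
Pure & Deterministic tracking & adaptive & $\sqrt{VT}$ & $1$\\\hline
Pure & \textbf{This work} & oblivious & $\sqrt V$ & $1$\\
Pure & \textbf{This work} & delay $\tau$ & $\sqrt{V+T/\tau}$ & $\sqrt{T/\tau}$\\\cline{4-5}
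Pure & \textbf{This work, lower bound} & delay $\tau$ & \multicolumn{2}{c|}{sum at least $\sqrt{V+T/\tau}$}\\\hline
\end{tabular}
\caption{Orders of magnitude when $V_\infty(T)\le V$ and $1\le V\le T$. The numbers $d$ and $K$ and the confidence level are held fixed.}
\label{tab}
\end{table}

\vspace{5pt}\noindent\textbf{Contributions.} We prove three things.
\begin{itemize}
\item Against an oblivious adversary, pure actions attain gradient-variation regret and constant violation with high probability. The bounds contain no factor $\log T$. The algorithm needs neither Slater's condition nor the value of $V_\infty(T)$. Its violation is also bounded uniformly in time with probability one.

\item Against an adversary with delay $\tau$, we find the minimax value of regret plus violation as a function of $T,V,d,K$ and $\tau$, up to a factor $\log2K$. Without constraints, the delay has no effect on the rate. A single constraint creates a gap of $\cO(1)$ versus $\Omega(\sqrt T)$ between oblivious and adaptive adversaries. For quota constraints, we also obtain nearly matching bounds for each constraint matrix.

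\item The passage from mixed to pure actions is a reduction. It keeps the marginal law of every action and costs $\cO(dK\log(dt))$ operations in round $t$. It can be attached to the projection-free method of \cite{QWK} in any normed space.
\end{itemize}

\subsection{Related Work}\label{sec:related}

Gradient-variation bounds were developed in \cite{Chiang,Yang}, and optimistic learning with general predictions in \cite{RS}. Recent work treats H\"older smooth losses \cite{ZYLZ}, unbounded domains \cite{ZJCZ} and general reductions from optimistic bounds \cite{YZ}. Long-term constraints were introduced in \cite{MJY}. Yu and Neely \cite{YN} obtained $\cO(\sqrt T)$ regret with constant violation, and \cite{QWK} replaced $T$ by the gradient variation. Later papers address feasibility in every round \cite{HA} and time-varying constraints without Slater's condition \cite{SV,YLL}. These guarantees concern a point of a convex set. For a finite action set they describe the mixed strategy.

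Mixed strategies are a standard solution concept for nonconvex constrained problems \cite{CJS}. Deterministic schedules with prescribed frequencies go back to the chairman assignment problem \cite{Tijdeman}, and deterministic tracking is used for discrete control in \cite{VL}. We know of no earlier gradient-variation bound for the realized quantities \eqref{eq:def} under constraints.

Our sampler draws on discrepancy theory. Alweiss, Liu and Sawhney \cite{ALS} showed that an oblivious stream of vectors can be signed online with logarithmic discrepancy. Kulkarni, Reis and Rothvoss \cite{KRR} made each partial sum $\cO(1)$-subgaussian, and showed that the largest partial sum must sometimes reach order $\sqrt{\log T}$. We borrow four devices:
\begin{itemize}[nosep]
\item rounding one binary digit at a time \cite{LSV};
\item signing by means of a walk with a fixed stationary law \cite{LSS};
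\item coupling three lazy walks so that their steps add up to a sign, due to Aden-Ali \cite{AA};
\item giving each vector a private coordinate, as in experimental design \cite{HSSZ,ADMR}.
\end{itemize}
We prove the versions that we need. The signers of \cite{KRR,AA} could also be used for our high-probability bounds. The probability-one bound comes from a different stationary law, in which some coordinates have bounded support. The other new steps are the treatment of the previous loss vector as a quantity to be balanced, and the lower bound for delayed adversaries.

\section{Problem Setup}

We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$, and $\eb_a$ is the $a$-th coordinate vector. Functions on the action set $[d]$, where $d\ge2$, are identified with vectors. Put
\[
\Violation_+(T)=\max_{k\in[K]}[\Violation(T,k)]_+ .
\]
The letters $c,C$ denote positive absolute constants. Unless stated otherwise, $\cO(\cdot)$ hides only such constants.

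\begin{assumption}\label{as:bounded}
The vectors $\ell_t$ and $g_k$ lie in $[-1,1]^d$. The constraints $g_1,\dots,g_K$ are known to the learner, and $\cX$ is nonempty.
\end{assumption}

\begin{assumption}[Delay]\label{as:delay}
For some $\tau\in[T]$, each $\ell_t$ is a function of $a_1,\dots,a_{t-\tau}$. Moreover, $V_\infty(T)\le V$ for every action sequence.
\end{assumption}

The case $\tau=1$ is the usual adaptive adversary, and $\tau=T$ is the oblivious one. Randomized adversaries are covered by conditioning on their randomness.

The complexity of the constraints enters through a factorization. For a matrix $A$, let $\gamma_2(A)$ be the least $\Gamma$ for which one can write $A_{ka}=\ip{\theta_k}{\varphi(a)}$ with $\|\theta_k\|_2\le\Gamma$ and $\|\varphi(a)\|_2\le1$. We fix any representation
\begin{equation}\label{eq:factor}
g_k(a)=\ip{\theta_k}{\varphi(a)},\qquad\|\theta_k\|_2\le\Gamma,\qquad\|\varphi(a)\|_2\le1,
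\end{equation}
with $\Gamma>0$. After projecting onto the span of the $\theta_k$, we may assume $\varphi(a)\in\RR^K$. Two choices are always available.
\begin{enumerate}[label=\alph*)]
\item Taking $\varphi(a)$ proportional to $(g_1(a),\dots,g_K(a))$ gives $\Gamma=\max_a(\sum_kg_k(a)^2)^{1/2}\le\sqrt K$. This is at most the bound on $\sum_k|g_k|$ assumed in \cite{QWK}.
\item Taking $\varphi(a)=\eb_a$ gives $\Gamma\le\sqrt d$, however many constraints there are.
\end{enumerate}

\section{Algorithm}

The method has three layers. The learner computes a mixed strategy. The sampler turns it into an action through a sequence of binary choices. Each binary choice is made by a signer.

\paragraph{The learner.} Let $\omega(\xb)=\log d+\sum_a\xb(a)\log\xb(a)$. The mixed strategy is the standard optimistic regularized leader \cite{RS},
\begin{equation}\label{eq:ftrl}
\xb_t=\argmin_{\xb\in\cX}\ \Big\langle\sum_{s<t}\ell_s+\ell_{t-1},\,\xb\Big\rangle+\alpha_t\omega(\xb),
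\qquad\alpha_t=\sqrt{\frac{4+V_\infty(t-1)}{\log d}} .
\end{equation}
Algorithm~\ref{alg:main} asks the sampler to balance the constraints and also the most recent loss vector.

\begin{algorithm}[h]\caption{Optimistic Learning with Balanced Sampling}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE If $\tau$ divides $t-1$, start a fresh copy of Algorithm~\ref{alg:sampler} with $n=K+1$.
\STATE Compute $\xb_t$ by \eqref{eq:ftrl}, and set $\phi_t(a)=(\ell_{t-1}(a),\varphi(a))/\sqrt2$.
\STATE Give $(\xb_t,\phi_t)$ to the sampler and play its output $a_t$.
\STATE Observe $\ell_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The sampler.} Its $t$-th input is a distribution $\xb_t$ and a map $\phi_t:[d]\to\RR^n$ with $\|\phi_t(a)\|_2\le1$. Algorithm~\ref{alg:sampler} removes the binary digits of $\xb_t$, starting from the least significant. Digit $j$ has its own signer, which keeps its state from one input to the next. Different signers use independent randomness.

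\begin{algorithm}[h]\caption{Balanced Sampler, on its $t$-th input}\label{alg:sampler}
\begin{algorithmic}[1]
\STATE Let $J=\lceil\log_2(t^2|\mathrm{supp}\,\xb_t|)\rceil$ and $P_a=\sum_{b\le a}\xb_t(b)$. Draw $U_t$ uniformly from $[0,1)$.
\STATE Set $\xb_t^J(a)=2^{-J}\big(\lfloor2^JP_a+U_t\rfloor-\lfloor2^JP_{a-1}+U_t\rfloor\big)$.
\FOR{$j=J,J-1,\dots,1$}
\STATE List the actions with $2^j\xb_t^j(a)$ odd in increasing order, and split the list into consecutive pairs.
\STATE For each pair $(a,b)$, send the label $(a,b)$ and the vector $(\phi_t(a)-\phi_t(b))/2$ to signer $j$, and receive $\epsilon_{ab}\in\{\pm1\}$.
\STATE Set $\xb_t^{j-1}=\xb_t^j+2^{-j}\sum_{(a,b)}\epsilon_{ab}(\eb_a-\eb_b)$.
\ENDFOR
\STATE Output the action $a_t$ with $\xb_t^0=\eb_{a_t}$.
\end{algorithmic}
\end{algorithm}

By induction, $2^j\xb_t^j$ is a nonnegative integer vector with sum $2^j$. Hence for $j\ge1$ its odd entries form at most $2^{j-1}$ pairs, and $\xb_t^0$ is a vertex of $\Delta$.

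\paragraph{The signer.} Its $i$-th request consists of a label $e_i$ and a vector $v_i\in\RR^n$ with $\|v_i\|_2\le1$. The signer runs three walkers. The state $y$ of a walker consists of a vector $w\in\RR^n$, a private real coordinate $\xi_i$ for each request, and an integer counter $\kappa_e$ for each label. The three states are initially independent with density
\begin{equation}\label{eq:mu}
\mu(y)\ \propto\ \exp\Big(-\sum_{s=1}^n\psi(w_s)-\sum_i\psi(\xi_i)-\sum_e\frac{\kappa_e^2}6\Big)\ \one\{|\kappa_e|\le M\text{ for all }e\},
\end{equation}
where
\[
\psi(z)=2\log\big(2\cosh(z/2)\big),\qquad M=\lceil3\sqrt n\,\rceil+4 .
\]
The coordinates are independent, and the real ones have the standard logistic law. Each coordinate can be drawn when it is first needed.

Let $u_i$ be the direction that adds $v_i$ to $w$, adds $1$ to $\xi_i$, and adds $1$ to $\kappa_{e_i}$. Request $i$ is served as follows.
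\begin{itemize}
\item[1.] Each walker computes $\pi_\pm=\min\{1,\mu(y\pm u_i)/\mu(y)\}$ at its own state. It then draws a type: $+1$ with probability $1-\pi_-$, $-1$ with probability $1-\pi_+$, and \emph{free} with probability $\pi_++\pi_--1$. Lemma~\ref{lem:accept} shows that the last number is nonnegative.
\item[2.] List the walkers with the free ones last, and let $s_1,s_2,\dots$ be the types of the others. Draw a triple $(\zeta_1,\zeta_2,\zeta_3)$ uniformly from the appropriate row, counting repetitions.
\begin{center}\small
\begin{tabular}{c|l}
Free walkers & Triples\\\hline
0 & $(s_1,0,0),\ (0,s_2,0),\ (0,0,s_3)$\\
1 & $(s_1,s_2,-s_1),\ (s_1,0,0),\ (0,s_2,0),\ (0,0,s_1),\ (0,0,s_1),\ (0,0,-s_1)$\\
2 & $(s_1,1,-1),\ (0,-1,0),\ (0,0,1)$\\
3 & $(1,1,-1),\ (1,-1,1),\ (-1,1,1),\ (-1,0,0),\ (0,-1,0),\ (0,0,-1)$
\end{tabular}
\end{center}
\item[3.] Move the $l$-th listed walker by $\zeta_lu_i$, and return $\epsilon_i=\zeta_1+\zeta_2+\zeta_3$.
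\end{itemize}
Every triple in the table sums to $+1$ or $-1$.

\begin{remark}
A request takes $\cO(n)$ real operations and one table lookup, so sampling costs $\cO(dK\log(dt))$ operations in round $t$. Step \eqref{eq:ftrl} is an entropic projection onto $\cX$. Section~\ref{sec:normed} explains how to replace it by a projection-free method. For an oblivious adversary no restart occurs, and the algorithm uses neither $T$ nor $V$.
\end{remark}

\section{Main Results}\label{sec:main}

We state the two guarantees for Algorithm~\ref{alg:main} and then the lower bound. Throughout, $\delta\in(0,1)$.

\begin{theorem}[Regret]\label{thm:regret}
Under Assumptions~\ref{as:bounded} and~\ref{as:delay}, with probability at least $1-\delta$,
\[
\Regret(T)\le2\sqrt{(V+4)\log d}+C\sqrt{(V+T/\tau)\log(1/\delta)}+C\log(1/\delta).
\]
\end{theorem}

\begin{theorem}[Constraint Violation]\label{thm:violation}
Under Assumptions~\ref{as:bounded} and~\ref{as:delay}, with probability at least $1-\delta$,
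\[
\Violation_+(T)\le C\min\big\{\Gamma\sqrt{T/\tau},\ \sqrt T\big\}\log(2K/\delta).
\]
If $\tau=T$, then in addition, with probability one, $\Violation_+(t)\le Cd^2\sqrt K$ for every $t$.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $1\le\tau\le T$. For each of the following constraint systems there is a deterministic adversary, satisfying Assumptions~\ref{as:bounded} and~\ref{as:delay} with $V=1$, against which the stated inequality holds for \emph{every} action sequence.
\begin{enumerate}[label=\alph*)]
\item Let $K\ge1$ and $d\ge K+2$. There are $K$ constraints, all of which one action satisfies with margin $1/3$, for which
\[
\Regret(T)+\Violation_+(T)\ge c\sqrt{T\min\{1,K/\tau\}} .
\]
\item Let $A\in[-1,1]^{K\times d}$ be any nonzero matrix with a zero column, and let $\tau\ge K$. There is a target $\xb^\circ\in\Delta$ such that, for the $2K$ quota constraints given by the coordinates of $a\mapsto\pm\frac12A(\eb_a-\xb^\circ)$,
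\[
\Regret(T)+\Violation_+(T)\ge\frac{c\,\gamma_2(A)}{\log2K}\sqrt{T/\tau}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Minimax Rate]\label{cor:minimax}
Let $d\ge K+2$, $\log d\le T$ and $1\le V\le T$. Let $\mathfrak M$ be the infimum over learners, of the supremum over instances satisfying Assumptions~\ref{as:bounded} and~\ref{as:delay}, of $\EE\big[[\Regret(T)]_++\Violation_+(T)\big]$. With $R=\sqrt{T\min\{1,K/\tau\}}$,
\[
c\big(\sqrt{V\log d}+R\big)\ \le\ \mathfrak M\ \le\ C\big(\sqrt{V\log d}+R\log2K\big).
\]
\end{corollary}

We draw three conclusions.
\begin{itemize}
\item[1.] For $\tau=T$ the horizon disappears from both upper bounds. Pure actions then attain the optimal regret rate of mixed strategies, at a constant price in violation.
\item[2.] For $\tau=1$, regret plus violation is of order $\sqrt T$ even with three actions, one constraint, Slater's condition and $V=1$. Thus the guarantee of \cite{QWK} has no counterpart for pure actions against adaptive adversaries.
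\item[3.] The zero column in Theorem~\ref{thm:lower}(b) is an idle action. The constraints there admit \eqref{eq:factor} with $\Gamma=\gamma_2(A)$: subtract from $\varphi$ its mean under $\xb^\circ$ and divide by two. So for each such matrix and its worst target, $\gamma_2(A)$ is the correct coefficient of $\sqrt{T/\tau}$ up to logarithms in $K$.
\end{itemize}

\begin{remark}
The dependence on $\tau$ is caused by the constraints. Without them, let $w_t=\exp(-\eta\sum_{s<t}\ell_s)$ entrywise, and draw $a_t$ afresh with weights $w_te^{-2\eta\ell_{t-1}}$. Let $\nu$ be the distribution proportional to $w_te^{-\eta\ell_{t-1}}$, and let $\Phi_t=\exp(\eta\sum_{s\le t}\ell_s(a_s))\|w_{t+1}\|_1$. Cauchy--Schwarz gives $\|w_te^{-\eta\ell_{t-1}}\|_1^2\le\|w_t\|_1\|w_te^{-2\eta\ell_{t-1}}\|_1$. Together with Hoeffding's lemma, this yields
\[
\EE[\Phi_t/\Phi_{t-1}\mid\text{past}]\le\EE_\nu e^{\eta(\ell_t-\ell_{t-1})}\ \EE_\nu e^{-\eta(\ell_t-\ell_{t-1})}\le e^{\eta^2\|\ell_t-\ell_{t-1}\|_\infty^2}.
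\]
Take $\eta=\sqrt{\log(d/\delta)/V}$. By Markov's inequality, the realized regret is at most $2\sqrt{V\log(d/\delta)}$ with probability at least $1-\delta$, even when $\tau=1$.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

The upper bounds rest on splitting the sampling error of the loss:
\[
\sum_t\ip{\ell_t}{\eb_{a_t}-\xb_t}
=\underbrace{\sum_t\ip{\ell_{t-1}}{\eb_{a_t}-\xb_t}}_{\text{coefficients known when }a_t\text{ is drawn}}
+\underbrace{\sum_t\ip{\ell_t-\ell_{t-1}}{\eb_{a_t}-\xb_t}}_{\text{coefficients unknown but small}} .
\]
To keep the first sum bounded, the actions must be strongly correlated. To keep the second of order $\sqrt V$, they must concentrate as independent draws do. Our main lemma says that the sampler achieves both.

\begin{lemma}\label{lem:sampler}
Suppose the inputs $(\xb_t,\phi_t)_{t\le N}$ of Algorithm~\ref{alg:sampler} are fixed in advance. Then the following hold.
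\begin{enumerate}[label=\alph*)]
\item Each $a_t$ has law $\xb_t$.
\item With probability one, $\|\sum_{t\le N}(\eb_{a_t}-\xb_t)\|_\infty\le6Md$.
\item For all fixed $\theta\in\RR^n$ and $h_1,\dots,h_N\in\RR^d$ with $\|\theta\|_2\le\frac1{12}$ and $\|h_t\|_\infty\le\frac1{12}$,
\[
\log\EE\exp\Big(\sum_{t\le N}\ip{\theta^\top\phi_t+h_t}{\eb_{a_t}-\xb_t}\Big)\le150\Big(\|\theta\|_2^2+\sum_{t\le N}\|h_t\|_\infty^2\Big).
\]
\end{enumerate}
\end{lemma}
Here $\theta^\top\phi_t$ is the vector with entries $\ip\theta{\phi_t(a)}$. The sampler is never told $\theta$ or $h_t$, and the term $\|\theta\|_2^2$ is not multiplied by $N$. All lemmas of this section are proved in Appendix~\ref{app:A}.

\subsection{Proof Sketches}

Lemma~\ref{lem:sampler} follows by applying the next lemma to each binary digit. The requests of a signer depend only on the less significant digits, so they are fixed once we condition on those.

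\begin{lemma}\label{lem:signer}
Suppose the requests $(e_i,v_i)_{i\le N}$ of a signer are fixed in advance. Then $\EE\epsilon_i=0$ for each $i$. With probability one, $|\sum_{i\le N:\,e_i=e}\epsilon_i|\le6M$ for every label $e$. If $\|\theta\|_\infty\le\frac1{12}$ and $|\beta_i|\le\frac1{12}$, then
\[
\log\EE\exp\Big(\sum_{i\le N}\epsilon_i\big(\ip\theta{v_i}+\beta_i\big)\Big)\le72\Big(\|\theta\|_2^2+\sum_{i\le N}\beta_i^2\Big).
\]
\end{lemma}
Each walker on its own is a Metropolis chain with stationary law $\mu$. The signed sum of all requests equals the total displacement of the three walkers, whose tails do not grow with $N$.

Within a block of at most $\tau$ rounds, the adversary cannot react to the sampler. We can therefore apply Lemma~\ref{lem:sampler} block by block. For a window of rounds $s,\dots,t$, define
\[
E_0=\sum_{i=s}^t\ip{\ell_i}{\eb_{a_i}-\xb_i},\qquad
E_k=\sum_{i=s}^t\ip{g_k}{\eb_{a_i}-\xb_i},\qquad
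W=V_\infty(t)-V_\infty(s-1).
\]

\begin{lemma}\label{lem:blocks}
Suppose the sampler is started afresh in round $s$ and every $\tau'\le\tau$ rounds thereafter. Let $B=\lceil(t-s+1)/\tau'\rceil$, $0<\eta\le\frac1{24}$ and $k\in[K]$. Conditionally on the history before round $s$, we have $\EE e^X\le1$ when $X$ is any of
\[
\eta E_0-300\eta^2(B+W),\qquad\eta E_k/\Gamma-300\eta^2B,\qquad\eta E_k-300\eta^2T .
\]
\end{lemma}

The mixed strategies satisfy the usual optimistic bound.

\begin{lemma}\label{lem:ftrl}
For every loss sequence and every $\xb\in\cX$, we have $\sum_{t\le T}\ip{\ell_t}{\xb_t-\xb}\le2\sqrt{(V_\infty(T)+4)\log d}$.
\end{lemma}

For the lower bound, consider an action that should be played with frequency $q\approx1/\tau$. Its excess count jumps up by almost one at each play and then decays slowly. The adversary sets a reward for this action that follows the excess count. Because the decay is slow, a delayed observation is enough to raise the reward just after each play and lower it before the next. The next lemma makes this precise.

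\begin{lemma}\label{lem:price}
For $1\le\tau\le T$, there are $q\in(0,\frac1{8\tau}]$ and functions $\lambda_t=\lambda_t(b_1,\dots,b_{t-\tau})$ with the following properties. For every $b\in\{0,1\}^T$, we have $\lambda_1=0$, $|\lambda_t|\le3$, $\sum_{t\ge2}(\lambda_t-\lambda_{t-1})^2\le3$, and
\[
-\sum_{t=1}^T\lambda_t(b_t-q)+3\Big|\sum_{t=1}^T(b_t-q)\Big|\ \ge\ \frac1{64}\sqrt{T/\tau}.
\]
\end{lemma}

We run $m$ such games at once, where $m\le\min\{\tau,d-1\}$. Actions $1,\dots,m$ are the rare ones, action $m+1$ is idle, and the remaining actions are called outside actions. Define
\begin{equation}\label{eq:embed}
\xb^\circ=q\sum_{i\le m}\eb_i+(1-mq)\eb_{m+1},\qquad
z(a)=\big(\one\{a=i\}-q\big)_{i\le m},\qquad
o(a)=\one\{a>m+1\}.
\end{equation}
Both $z$ and $o$ have mean zero under $\xb^\circ$. Let $Z=\sum_{t\le T}z(a_t)$ and $N_o=\sum_{t\le T}o(a_t)$.

\begin{lemma}\label{lem:embed}
For every $\sigma\in(0,1]$ there is an adversary with delay $\tau$ such that, for every action sequence, $\|\ell_1\|_\infty\le\frac12$, $\|\ell_t\|_\infty\le\frac34$, $\sum_{t\ge2}\|\ell_t-\ell_{t-1}\|_\infty^2\le\frac1{48}$, and
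\[
\sum_{t=1}^T\ip{\ell_t}{\eb_{a_t}-\xb^\circ}\ \ge\ \frac\sigma{768}\sqrt{mT/\tau}-\frac\sigma4\|Z\|_2+\frac{N_o}2 .
\]
\end{lemma}

\subsubsection{Proof of Theorem \ref{thm:regret} and Theorem \ref{thm:violation}}

Suppose that $\log\EE e^{\eta S}\le\eta^2Q$ for $0<\eta\le\frac1{24}$. Markov's inequality with $\eta=\min\{\sqrt{\log(1/\delta)/Q},\frac1{24}\}$ shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:chernoff}
S\le2\sqrt{Q\log(1/\delta)}+48\log(1/\delta).
\end{equation}
Apply Lemma~\ref{lem:blocks} to the window $1,\dots,T$, for which $B\le2T/\tau$ and $W\le V$. The regret is $E_0$ plus the regret of the mixed strategies. Hence Lemma~\ref{lem:ftrl} and \eqref{eq:chernoff} with $Q=300(B+V)$ prove Theorem~\ref{thm:regret}.

Since $\xb_t\in\cX$, we have $\Violation(T,k)\le E_k$. Use \eqref{eq:chernoff} at level $\delta/K$, either for $E_k/\Gamma$ with $Q=300B$ or for $E_k$ with $Q=300T$. A union bound over $k$ gives the first claim of Theorem~\ref{thm:violation}. If $\tau=T$, a single sampler receives a fixed input sequence. Lemma~\ref{lem:sampler}(b) then gives $\Violation(t,k)\le6Md\|g_k\|_1\le6Md^2$ for every $t$, and $M=\cO(\sqrt K)$. \qed

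\subsubsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:minimax}}

All constraints below have mean zero under $\xb^\circ$. Thus $\xb^\circ\in\cX$, and Lemma~\ref{lem:embed} bounds the regret from below.

\emph{Part (a), $K\ge2$.} Let $m$ be the largest power of two not exceeding $\min\{K/2,\tau\}$, so that $m\ge\min\{K,\tau\}/4$. Let $H$ be an $m\times m$ Hadamard matrix. As constraints take the coordinates of $\pm\frac12Hz(a)$, each lowered by $\frac12o(a)$, and repeat some to reach $K$. Since $mq\le\frac18$, their values lie in $[-1,1]$ and are at most $-\frac7{16}$ at outside actions. Since $\|HZ\|_\infty\ge\|HZ\|_2/\sqrt m=\|Z\|_2$,
\[
\Violation_+(T)\ge\tfrac12\|Z\|_2-\tfrac12N_o .
\]
Adding the inequality of Lemma~\ref{lem:embed} with $\sigma=1$ proves the claim.

\emph{Part (a), $K=1$.} Take $m=\sigma=1$ and $g_1(a)=\frac12z(a)-\frac12o(a)$. Add $-\frac14z(a)$ to every loss of Lemma~\ref{lem:embed}. The losses stay in $[-1,1]$, and $V_\infty(T)\le\frac9{16}+\frac1{48}\le1$. Then
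\[
\Regret(T)+\Violation_+(T)\ge\frac{\sqrt{T/\tau}}{768}-\frac{[Z]_+}2+\frac{N_o}2+\frac{[Z-N_o]_+}2\ge\frac{\sqrt{T/\tau}}{768}.
\]

\emph{Part (b).} We use the following result of Nikolov and Talwar \cite{NT}. In that paper $\gamma_2(A)$ appears as the least $\ell_\infty$-radius of a centered ellipsoid containing the columns of $A$.
\begin{quote}
For every nonzero $A\in\RR^{K\times d}$ there are a nonempty set $S$ of columns, a nonnegative diagonal matrix $P$ of trace one, and $\sigma>0$ such that $\|P^{1/2}A_Sy\|_2\ge\sigma\|y\|_2$ for all $y$, and $\sigma\sqrt{|S|}\ge c\,\gamma_2(A)/\log2K$.
\end{quote}
It follows that $\|A_Sy\|_\infty\ge\sigma\|y\|_2$. Hence $\sigma\le1$, the columns in $S$ are independent, and $m=|S|\le K\le\tau$. Relabel the actions so that $S=[m]$ and column $m+1$ is zero, and define $\xb^\circ$ by \eqref{eq:embed}. The vector $\sum_tA(\eb_{a_t}-\xb^\circ)$ is $A_SZ$ plus a sum of $N_o$ columns of $A$. Therefore $\Violation_+(T)\ge\frac12(\sigma\|Z\|_2-N_o)$, and Lemma~\ref{lem:embed} proves the claim.

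\emph{The corollary.} For the upper bound, integrate the tails in Theorems~\ref{thm:regret} and~\ref{thm:violation} with $\Gamma=\sqrt K$, and note that $\sqrt{T/\tau}\le R$. Part (a) gives $\mathfrak M\ge cR$. Finally, take $g_k\equiv-1$ and let the losses $\ell_t(a)$ be independent and uniform on $\{\pm\frac12\sqrt{V/T}\}$. Then $V_\infty(T)\le V$, and every learner has expected loss zero. It is standard that the maximum of $d$ independent $T$-step simple random walks has mean at least $c\sqrt{T\log d}$ when $\log d\le T$. Hence $\mathfrak M\ge c\sqrt{V\log d}$. \qed

\section{Extensions}\label{sec:ext}

The proofs for this section are in Appendix~\ref{app:B}.

\subsection{Nonconvex Action Sets in General Normed Spaces}\label{sec:normed}

Lemma~\ref{lem:sampler}(c) does not involve the number of actions, and it does not depend on how the mixed strategies were computed. Let $\cA$ be any compact subset of the unit ball of $(\RR^D,\|\cdot\|)$, such as a scaled set of paths or matchings. Let $\cX_0$ be its convex hull.

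\begin{theorem}[Reduction]\label{thm:reduction}
Let the losses $f^t(\xb)=\ip{\mathbf c_t}\xb$ be fixed in advance, with $\|\mathbf c_t\|_*\le1$ and $\mathbf c_0=0$, and let $V_*(T)=\sum_t\|\mathbf c_t-\mathbf c_{t-1}\|_*^2$. Let the $g_k$ be affine, with $\sum_kg_k(a)^2\le G^2$ on $\cA$. For any deterministic online algorithm with decisions $\xb_t\in\cX_0$, one can choose $a_t\in\cA$ online so that, with probability at least $1-\delta$,
\begin{align*}
\sum_{t=1}^Tf^t(a_t)&\le\sum_{t=1}^Tf^t(\xb_t)+C\sqrt{V_*(T)\log(2/\delta)}+C\log(2/\delta),\\
\sum_{t=1}^Tg_k(a_t)&\le\sum_{t=1}^Tg_k(\xb_t)+CG\log(2K/\delta)\qquad\text{for all }k\in[K].
\end{align*}
\end{theorem}

For example, assume Slater's condition, and suppose that $\cX_0$ carries a bounded Bregman divergence generated by a strongly convex function. Tuned with $V_*(T)$, Algorithm~1 of \cite{QWK} has regret $\cO(\sqrt{V_*(T)+1})$ and violation $\cO(1)$ for linear losses, with constants that depend on the problem but not on $T$. It takes two mirror steps on $\cX_0$ per round. Theorem~\ref{thm:reduction} gives the same two orders for actions in $\cA$, with no projection onto the functional constraints. On the simplex one can use their Algorithm~2 in the same way and inherit its logarithmic factors.

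\subsection{Hard Budgets}

If one action satisfies all constraints strictly, the violation can be removed at an additive cost in regret that is independent of $T$.

\begin{theorem}[Zero Violation]\label{thm:zero}
Let Assumptions~\ref{as:bounded} and~\ref{as:delay} hold with $\tau=T$, and suppose that $g_k(\breve a)\le-\varsigma<0$ for all $k$. Follow Algorithm~\ref{alg:main} until the first round $t$ in which
\[
\max_k\Violation(t-1,k)>\varsigma(T-t)-1,
\]
and play $\breve a$ from that round on. Then $\Violation_+(T)=0$ always. With probability at least $1-2\delta$, the regret is at most the bound of Theorem~\ref{thm:regret} plus
$C\varsigma^{-1}\big(1+\Gamma\log\frac{2K\Gamma}{\varsigma\delta}\big)$.
\end{theorem}

\subsection{Unknown Delay}

The learner observes its own sampling error, so it can shorten its blocks when that error becomes too large. This costs only logarithmic factors.

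\begin{theorem}[Adaptation to the Delay]\label{thm:adapt}
Under Assumptions~\ref{as:bounded} and~\ref{as:delay}, there is a learner that uses $T$ and $\delta$, but neither $\tau$ nor $V$, such that with probability at least $1-\delta$,
\[
\Regret(T)\le\tilde\cO\big(\sqrt{V+T/\tau}\big),\qquad
\Violation_+(T)\le\tilde\cO\big(1+\min\{\Gamma\sqrt{T/\tau},\sqrt T\}\big).
\]
Here $\tilde\cO$ hides a polynomial in $\log(dKT/\delta)$.
\end{theorem}

\section{Conclusion}

Gradient-variation regret and constant constraint violation can be attained by the actions actually played when the environment does not react to them. When it reacts with delay $\tau$, the extra cost is $\sqrt{T\min\{1,K/\tau\}}$ up to a factor $\log2K$. Two gaps remain. One is this logarithmic factor. The other is the probability-one bound of Theorem~\ref{thm:violation}, which is polynomial in $d$. We do not know whether a learner with the same regret can keep its violation, at all times and with probability one, below a function of $K$ alone.

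\begin{thebibliography}{99}\small
\bibitem{AA} I. Aden-Ali. Optimal online discrepancy minimization in linear time. Preprint, 2026.
\bibitem{ALS} R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC, 2021.
\bibitem{ADMR} D. Arbour, D. Dimmery, T. Mai and A. Rao. Online balanced experimental design. ICML, 2022.
\bibitem{Chiang} C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin and S. Zhu. Online optimization with gradual variations. COLT, 2012.
\bibitem{CJS} A. Cotter, H. Jiang and K. Sridharan. Two-player games for efficient non-convex constrained optimization. ALT, 2019.
\bibitem{HSSZ} C. Harshaw, F. S\"avje, D. A. Spielman and P. Zhang. Balancing covariates in randomized experiments with the Gram--Schmidt walk design. J. Amer. Statist. Assoc., 2024.
\bibitem{HA} S. Hutchinson and M. Alizadeh. Constrained online convex optimization with Polyak feasibility steps. ICML, 2025.
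\bibitem{KRR} J. Kulkarni, V. Reis and T. Rothvoss. Optimal online discrepancy minimization. STOC, 2024.
\bibitem{LSS} Y. P. Liu, A. Sah and M. Sawhney. A Gaussian fixed point random walk. ITCS, 2022.
\bibitem{LSV} L. Lov\'asz, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. European J. Combin., 1986.
\bibitem{MJY} M. Mahdavi, R. Jin and T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. JMLR, 2012.
\bibitem{NT} A. Nikolov and K. Talwar. Approximating hereditary discrepancy via small width ellipsoids. SODA, 2015.
\bibitem{QWK} S. Qiu, X. Wei and M. Kolar. Gradient-variation bound for online convex optimization with constraints. AAAI, 2023. First version on arXiv, 2020.
\bibitem{RS} A. Rakhlin and K. Sridharan. Online learning with predictable sequences. COLT, 2013.
\bibitem{SV} A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.
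\bibitem{Tijdeman} R. Tijdeman. The chairman assignment problem. Discrete Math., 1980.
\bibitem{VL} V. Valls and D. J. Leith. A convex optimization approach to discrete optimal control. IEEE Trans. Automat. Control, 2019.
\bibitem{Yang} T. Yang, M. Mahdavi, R. Jin and S. Zhu. Regret bounded by gradual variation for online convex optimization. Machine Learning, 2014.
\bibitem{YZ} Hang Yu and P. Zhao. A simple and unified method for gradient-variation regret. arXiv:2610.26473, 2026.
\bibitem{YN} Hao Yu and M. J. Neely. A low complexity algorithm with $O(\sqrt T)$ regret and $O(1)$ constraint violations for online convex optimization with long term constraints. JMLR, 2020.
\bibitem{YLL} K. Yu, J. Lee and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.
\bibitem{ZJCZ} Y. Zhao, A. Jacobsen, N. Cesa-Bianchi and P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.
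\bibitem{ZYLZ} Y. Zhao, Y.-H. Yan, K. Y. Levy and P. Zhao. Gradient-variation online adaptivity for accelerated optimization with H\"older smoothness. NeurIPS, 2025.
\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:theory}}\label{app:A}

\subsection{Preliminary Lemmas}

Finitely many requests involve only finitely many coordinates. We regard \eqref{eq:mu} as a density on those coordinates, with respect to the product of Lebesgue and counting measures. This reference measure is invariant under translation by each $u_i$.

\begin{lemma}\label{lem:accept}
For every request and every state $y$ with $\mu(y)>0$, we have $\pi_++\pi_-\ge1$.
\end{lemma}
\begin{proof}
Let $\rho_\pm=\mu(y\pm u_i)/\mu(y)$, and let $\kappa$ be the counter of the label $e_i$. Since $\psi'(z)=\tanh(z/2)$, we have $|\psi'|\le1$ and $0\le\psi''\le\frac12$.

Suppose that $|\kappa|<M$. Using $\psi(z+v)+\psi(z-v)-2\psi(z)\le v^2/2$ in each real coordinate,
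\[
\log(\rho_+\rho_-)\ge-\tfrac12\big(\|v_i\|_2^2+1\big)-\tfrac13\ge-\tfrac43>-\log4 .
\]
If one ratio is at least $1$, the claim holds. Otherwise $\pi_++\pi_-=\rho_++\rho_-\ge2\sqrt{\rho_+\rho_-}\ge1$.

Suppose that $\kappa=M$. Since $\psi$ is $1$-Lipschitz and $\|v_i\|_1\le\sqrt n$,
\[
\log\rho_-\ge\frac{2M-1}6-\sqrt n-1\ge0 ,
\]
so $\pi_-=1$. The case $\kappa=-M$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:logistic}
If $X$ has the standard logistic density $e^{-\psi}$, then $\log\EE e^{sX}\le2s^2$ for $|s|\le\frac12$.
\end{lemma}
\begin{proof}
We have $\EE e^{sX}=\pi s/\sin(\pi s)=\prod_{k\ge1}(1-s^2/k^2)^{-1}$. Its logarithm is a convex function of $s^2$. It vanishes at $0$ and equals $\log(\pi/2)<\frac12$ at $s^2=\frac14$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:signer}}

Condition on the past and on the three types. The table shows that a walker of type $s$ has step $s$ with probability $\frac13$ and step $0$ otherwise. A free walker has a uniform step in $\{-1,0,1\}$. Averaging over the types, a walker moves by $+u_i$ with probability
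\[
\tfrac13\big[(1-\pi_-)+(\pi_++\pi_--1)\big]=\tfrac13\pi_+ ,
\]
and by $-u_i$ with probability $\frac13\pi_-$. These probabilities depend only on its own state and on the fixed direction $u_i$. Under $\mu$, the flow from $y$ to $y+u_i$ and the reverse flow both equal $\frac13\min\{\mu(y),\mu(y+u_i)\}$. So each step preserves $\mu$.

Let $Y_i^l$ be the state of walker $l$ after $i$ requests. We have shown that every $Y_i^l$ has law $\mu$. The walkers need not remain independent. By construction,
\begin{equation}\label{eq:six}
\sum_{i\le N}\epsilon_iu_i=\sum_{l=1}^3\big(Y_N^l-Y_0^l\big).
\end{equation}
The $\xi_i$-coordinate of \eqref{eq:six} writes $\epsilon_i$ as a sum of six centered variables, so $\EE\epsilon_i=0$. The $\kappa_e$-coordinate gives the bound $6M$.

Let $L(y)=\ip\theta w+\sum_i\beta_i\xi_i$, so that $L(u_i)=\ip\theta{v_i}+\beta_i$. The law $\mu$ is symmetric. By \eqref{eq:six}, $\sum_i\epsilon_iL(u_i)$ is therefore a sum of six variables, each distributed as $L(Y)$ with $Y\sim\mu$. By convexity of the exponential, independence of the coordinates of $Y$, and Lemma~\ref{lem:logistic},
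\[
\EE\exp\Big(\sum_i\epsilon_iL(u_i)\Big)\le\EE e^{6L(Y)}\le\exp\Big(72\|\theta\|_2^2+72\sum_i\beta_i^2\Big).
\]
\qed

\subsection{Proof of Lemma \ref{lem:sampler}}

Let $J_t$ be the value of $J$ for input $t$, and let $r_t=\xb_t^{J_t}-\xb_t$. Since $\EE\lfloor z+U_t\rfloor=z$, the $r_t$ are independent and centered. Each coordinate of $r_t$ is at most $2^{-J_t}$ in absolute value and vanishes outside the support of $\xb_t$. Hence $\|r_t\|_1\le t^{-2}$. Let $\mathcal P_{t,j}$ be the set of pairs formed for input $t$ and digit $j$. With the corresponding signs,
\begin{equation}\label{eq:digits}
\eb_{a_t}-\xb_t=r_t+\sum_{j=1}^{J_t}2^{-j}\sum_{(a,b)\in\mathcal P_{t,j}}\epsilon_{t,j,ab}\,(\eb_a-\eb_b).
\end{equation}
Let $\mathcal G_j$ be generated by all $U_t$ and all the randomness of the signers $j'>j$. The entire request sequence of signer $j$ is $\mathcal G_j$-measurable, and its own randomness is independent of $\mathcal G_j$. So Lemma~\ref{lem:signer} applies to signer $j$ conditionally on $\mathcal G_j$.

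(a) Every term on the right of \eqref{eq:digits} has mean zero.

(b) An action belongs to $d-1$ labels. Summing \eqref{eq:digits} over $t$, each coordinate is at most
\[
\sum_tt^{-2}+\sum_{j\ge1}2^{-j}(d-1)\,6M\le6Md
\]
in absolute value.

(c) By \eqref{eq:digits}, the exponent equals $S_0+\sum_{j\ge1}S_j$, where $S_0=\sum_t\ip{\theta^\top\phi_t+h_t}{r_t}$ and
\[
S_j=\sum_t\sum_{(a,b)\in\mathcal P_{t,j}}\epsilon_{t,j,ab}\Big(\Big\langle2^{1-j}\theta,\frac{\phi_t(a)-\phi_t(b)}2\Big\rangle+2^{-j}\big(h_t(a)-h_t(b)\big)\Big).
\]
The coefficients meet the size conditions of Lemma~\ref{lem:signer}. Since $|\mathcal P_{t,j}|\le2^{j-1}$,
\[
\log\EE[e^{S_j}\mid\mathcal G_j]\le72\Big(4^{1-j}\|\theta\|_2^2+2^{1-j}\sum_t\|h_t\|_\infty^2\Big).
\]
The right side is deterministic. The variables $S_0$ and $S_{j'}$ with $j'>j$ are $\mathcal G_j$-measurable. We may thus integrate out $S_1,S_2,\dots$ in this order, at a total cost of at most $96\|\theta\|_2^2+144\sum_t\|h_t\|_\infty^2$.

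Finally, $S_0$ is a sum of independent centered terms bounded by $t^{-2}(\|\theta\|_2+\|h_t\|_\infty)$. Hoeffding's lemma gives $\log\EE e^{S_0}\le2\|\theta\|_2^2+\sum_t\|h_t\|_\infty^2$. Adding the two costs proves (c). \qed

\subsection{Proof of Lemma \ref{lem:blocks}}

Consider a block that starts in round $s'$, and condition on the history before it. Every round $i$ of the block has $i-\tau<s'$. By Assumption~\ref{as:delay}, all losses of the block are fixed, and hence so are its inputs $(\xb_i,\phi_i)$. The sampler uses fresh randomness, so Lemma~\ref{lem:sampler}(c) applies. We use it with the three choices
\[
(\theta,h_i)=\big((\sqrt2\eta,0),\ \eta(\ell_i-\ell_{i-1})\big),\qquad
\big((0,\sqrt2\eta\theta_k/\Gamma),\ 0\big),\qquad
(0,\ \eta g_k).
\]
They give $\theta^\top\phi_i+h_i=\eta\ell_i$, $\eta g_k/\Gamma$ and $\eta g_k$, respectively. The size conditions hold because $\eta\le\frac1{24}$. The conditional logarithmic moments of the block are at most
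\[
300\eta^2\Big(1+\sum_{i\in\text{block}}\|\ell_i-\ell_{i-1}\|_\infty^2\Big),\qquad300\eta^2,\qquad300\eta^2\,|\text{block}| .
\]
Each bound is determined by the history before the block. The tower property over the $B$ blocks finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:ftrl}}

On $\Delta$, the function $\omega$ takes values in $[0,\log d]$ and is $1$-strongly convex for $\|\cdot\|_1$. For this proof, set $\xb_{T+1}=\xb$ and $\alpha_{T+1}=\alpha_T$. Let $D_t=\|\ell_t-\ell_{t-1}\|_\infty\le2$ and $F_t=\ip{\sum_{s<t}\ell_s}{\xb_t}+\alpha_t\omega(\xb_t)$. Compare the objective of \eqref{eq:ftrl} at $\xb_{t+1}$ with its minimum, and use $\alpha_{t+1}\ge\alpha_t$. This gives
\[
F_{t+1}-F_t\ge\ip{\ell_t}{\xb_t}+\ip{\ell_t-\ell_{t-1}}{\xb_{t+1}-\xb_t}+\frac{\alpha_t}2\|\xb_{t+1}-\xb_t\|_1^2\ge\ip{\ell_t}{\xb_t}-\frac{D_t^2}{2\alpha_t}.
\]
Summing and using $F_1\ge0$,
\[
\sum_t\ip{\ell_t}{\xb_t-\xb}\le\alpha_T\log d+\sum_t\frac{D_t^2}{2\alpha_t}.
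\]
The claim follows from $\alpha_t\ge\sqrt{V_\infty(t)/\log d}$ and $\sum_{t:D_t>0}D_t^2/\sqrt{V_\infty(t)}\le2\sqrt{V_\infty(T)}$. \qed

\subsection{Proof of Lemma \ref{lem:price}}

Write $y_t=b_t-q$, $N_t=\sum_{s\le t}b_s$ and $Z_t=\sum_{s\le t}y_s$, with $Z_t=0$ for $t\le0$.

If $T<512\tau$, take $q=1/(8T)$ and $\lambda_t=0$. Then $3|Z_T|=3|N_T-\frac18|\ge\frac38\ge\frac1{64}\sqrt{T/\tau}$.

Now let $T\ge512\tau$. Put $q=1/(8\tau)$ and $r=\sqrt{qT}\ge8$. Let $t^*$ be the first time $t\le T-2\tau$ with $|Z_t|\ge r$, and let $t^*=T-2\tau$ if there is none. Define
\[
\iota=\one\{Z_{t^*+\tau}\ge1\},\qquad
\lambda_t=\frac{Z_{\min\{t-\tau,\,t^*\}}}r+\iota\,\one\{t\ge t^*+2\tau\}.
\]
Then $\lambda_t$ is a function of $b_1,\dots,b_{t-\tau}$, and $\lambda_1=0$. For $s\le t^*$ we have $|Z_s|\le r+1$, so $|\lambda_t|\le3$.

The sequence $\lambda$ changes by $y_s/r$ in round $s+\tau$ for each $s\le t^*$, and by $\iota$ in round $t^*+2\tau$. Also
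\[
\sum_{s\le t^*}y_s^2\le N_{t^*}+q^2T\le(r^2+r+1)+r^2/8\le2r^2 .
\]
So the squared changes sum to at most $3$.

All changes occur by round $T$, so summation by parts gives
\begin{equation}\label{eq:parts}
-\sum_{t=1}^T\lambda_ty_t+\lambda_TZ_T=\frac1r\sum_{s\le t^*}y_sZ_{s+\tau-1}+\iota Z_{t^*+2\tau-1}.
\end{equation}
We have $y_s^2\ge(1-2q)b_s\ge\frac34b_s$ and $y_sy_t\ge-q(b_s+b_t)$. With $X=N_{t^*+\tau}-N_{t^*}$, it follows that
\begin{align*}
\sum_{s\le t^*}y_sZ_{s+\tau-1}
&=\frac12Z_{t^*}^2+\frac12\sum_{s\le t^*}y_s^2+\sum_{s\le t^*}\ \sum_{t=s+1}^{s+\tau-1}y_sy_t\\
&\ge\frac12Z_{t^*}^2+\frac38N_{t^*}-\frac18(2N_{t^*}+X)
=\frac12Z_{t^*}^2+\frac18N_{t^*}-\frac18X .
\end{align*}
Either $|Z_{t^*}|\ge r$, or else $t^*=T-2\tau$ and $N_{t^*}\ge qt^*-r=r^2-\frac14-r$. In both cases,
\[
\tfrac12Z_{t^*}^2+\tfrac18N_{t^*}\ge\tfrac18(r^2-2r).
\]

It remains to pay for $X$. Let $Y=[Z_{t^*+\tau}-1]_+$. Then $X=Z_{t^*+\tau}-Z_{t^*}+\frac18\le Y+2r$. Since $Z$ falls by at most $\frac18$ in $\tau$ rounds, we also have $\iota Z_{t^*+2\tau-1}\ge Y$. The right side of \eqref{eq:parts} is therefore at least
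\[
\frac{r-2}8-\frac{Y+2r}{8r}+Y\ \ge\ \frac r8-\frac12\ \ge\ \frac r{16}\ \ge\ \frac1{64}\sqrt{T/\tau}.
\]
Finally, $\lambda_TZ_T\le3|Z_T|$. \qed

\subsection{Proof of Lemma \ref{lem:embed}}

For each $i\in[m]$, apply Lemma~\ref{lem:price} to the bits $b_t=\one\{a_t=i\}$. Collect the resulting numbers in a vector $\boldsymbol\lambda_t\in\RR^m$, and set
\[
\ell_t(a)=-\frac\sigma{12\sqrt m}\ip{\boldsymbol\lambda_t}{z(a)}+\frac12o(a).
\]
This adversary has delay $\tau$. Since $mq\le\frac18$, we have $\|z(a)\|_2\le1$. The three bounds on the losses now follow from $\boldsymbol\lambda_1=0$, $\|\boldsymbol\lambda_t\|_2\le3\sqrt m$ and $\sum_{t\ge2}\|\boldsymbol\lambda_t-\boldsymbol\lambda_{t-1}\|_2^2\le3m$.

We have $\ip{\ell_t}{\xb^\circ}=0$. Summing the inequality of Lemma~\ref{lem:price} over $i$ gives
\[
\sum_t\ell_t(a_t)\ge\frac\sigma{12\sqrt m}\Big(\frac m{64}\sqrt{T/\tau}-3\|Z\|_1\Big)+\frac{N_o}2 .
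\]
The claim follows from $\|Z\|_1\le\sqrt m\|Z\|_2$. \qed

\section{Proofs for Section \ref{sec:ext}}\label{app:B}

\subsection{Proof of Theorem \ref{thm:reduction}}

By Carath\'eodory's theorem, $\xb_t$ is the mean of a distribution $p_t$ on at most $D+1$ points of $\cA$. Choose it by a fixed rule, and order $\cA$ lexicographically. Give the sampler $p_t$ and the features
\[
\phi_t(a)=\big(f^{t-1}(a),\,g_1(a)/G,\dots,g_K(a)/G\big)/\sqrt2 .
\]
These inputs are fixed in advance. The sampler touches only the support of its current input, so it runs exactly as it would on the finite union of all the supports. Hence Lemma~\ref{lem:sampler}(c) applies.

The functions $f^t$ and $g_k$ are affine, so their means under $p_t$ are their values at $\xb_t$. Also $|f^t-f^{t-1}|\le\|\mathbf c_t-\mathbf c_{t-1}\|_*$ on $\cA$. Use the first two choices in the proof of Lemma~\ref{lem:blocks}, with one block and $\Gamma=G$. Then apply \eqref{eq:chernoff} at level $\delta/2$ for the loss and at level $\delta/(2K)$ for each constraint. \qed

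\subsection{Proof of Theorem \ref{thm:zero}}

If Algorithm~\ref{alg:main} is followed in round $t$, then $\Violation(t,k)\le\varsigma(T-t)$ for all $k$. This also holds for $t=0$, and playing $\breve a$ preserves it. At $t=T$ it gives $\Violation_+(T)=0$.

Now consider Algorithm~\ref{alg:main} run to the end without switching. Lemma~\ref{lem:blocks} with $B=1$ and $\eta=\frac1{24}$ gives
\[
\mathbb P\big(\Violation(t,k)>z\big)\le2e^{-z/(24\Gamma)}
\]
for all $t$, $k$ and $z$. The probability of a switch in some round $t$ with $T-t\ge s_0$ is thus at most
\[
\sum_{s\ge s_0}2Ke^{-(\varsigma s-1)/(24\Gamma)}\le2K\Big(1+\frac{24\Gamma}\varsigma\Big)e^{-(\varsigma s_0-1)/(24\Gamma)} .
\]
Since $\varsigma\le\min\{1,\Gamma\}$, this is at most $\delta$ for an integer $s_0\le C\varsigma^{-1}(1+\Gamma\log\frac{2K\Gamma}{\varsigma\delta})$. Outside this event, the two runs differ in at most $s_0$ rounds, so their regrets differ by at most $2s_0$. \qed

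\subsection{Proof of Theorem \ref{thm:adapt}}

Keep \eqref{eq:ftrl} unchanged. Let $I=\lceil\log_2T\rceil$ and $\Lambda=\log(2KT/\delta)$. The learner works in epochs $i=0,\dots,I$. In epoch $i$ it starts a fresh sampler at once and again every $2^{I-i}$ rounds, so the epoch has at most $2^i$ blocks. Measure $E_0$, $E_k$ and $W$ from the start of the current epoch. For $i<I$, end the epoch after the first round in which
\begin{equation}\label{eq:test}
E_0>C_0\Lambda\sqrt{2^i+W}\qquad\text{or}\qquad\max_{k\in[K]}E_k>C_0\Lambda\min\{\Gamma2^{i/2},\sqrt T\},
\end{equation}
where $C_0$ is a large absolute constant.

Let $i^*$ be the least $i$ with $2^{I-i}\le\tau$. Then $2^{i^*}\le4T/\tau$. If epoch $i^*$ is reached, condition on the history at its start, and consider the run in which this epoch is never ended. Apply Lemma~\ref{lem:blocks} and Markov's inequality for every end round $t\le T$, every $k$, and every $\eta=2^{-l}/24$ with $0\le l\le I+2$. By a union bound, with probability at least $1-\delta$ all the variables $X$ of that lemma are at most $C\Lambda$.

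Since $1\le2^{i^*}+W\le6T$, the grid contains values of $24\eta$ within a factor two of each of $(2^{i^*}+W)^{-1/2}$, $2^{-i^*/2}$ and $T^{-1/2}$. With these choices, \eqref{eq:test} never holds in epoch $i^*$ if $C_0$ is large enough. On this event the learner uses only epochs $i\le i^*$.

The thresholds in \eqref{eq:test} do not decrease within an epoch, and $E_0$ and $E_k$ change by at most $2$ per round. So each epoch contributes at most its final threshold plus $2$. The values of $W$ over the epochs sum to at most $V$. By Cauchy--Schwarz, the total sampling error of the loss is at most
\[
C\Lambda\big(\sqrt{T/\tau}+\sqrt{(I+1)V}\big)+2(I+1).
\]
The total sampling error of each constraint is at most
\[
(I+1)\big(2+C\Lambda\min\{\Gamma\sqrt{T/\tau},\sqrt T\}\big).
\]
Lemma~\ref{lem:ftrl} and $\xb_t\in\cX$ now give the theorem. \qed

\end{document}
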